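\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the classification of periodic counterexamples\\ in sampled Gabor phase retrieval above density four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Sampled Gabor phase retrieval} asks whether a signal is determined, up to global phase, by the magnitudes of its Gabor transform on a lattice. Every lattice admits counterexamples: one conjugates the coefficients of a rapidly converging exponential series and multiplies both series by a common factor. We prove a converse for lattices of density greater than four which contain $T\Z\times\Omega\Z$. If the common factor is allowed to be meromorphic, this construction produces \emph{every} counterexample whose Bargmann transforms have a $T$-periodic quotient. This covers all $T$-periodic signals, as well as the finite Gabor transform with Gaussian window at redundancy greater than four. The number four cannot be lowered. As an application, we show that, under an irrationality condition, $4N+1$ equispaced samples on a line determine every signal of length $N$. Finally, we show that periodicity cannot be dropped: on every lattice, $L^2(\R)$ contains counterexamples which the construction does not produce.
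\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Phase retrieval} is the task of recovering an object from the absolute values of linear measurements. In audio processing, the measurements are typically samples of the \emph{Gabor transform}
\[
 \cG f(x,\omega):=2^{1/4}\int_\R f(t)e^{-\pi(t-x)^2}e^{-2\pi i t\omega}\,dt,\qquad (x,\omega)\in\R^2,
\]
on a lattice $\Lambda$. We write $f\sim g$ if $f$ and $g$ differ by a unimodular constant factor. We call $(f,g)$ a \emph{counterexample} if $f\not\sim g$ although $|\cG f|=|\cG g|$ on $\Lambda$.

Uniqueness in $L^2(\R)$ can be achieved with irregular sampling sets of finite density \cite{GLR}, and even with uniformly discrete ones \cite{DGLT}. On lattices, the situation is different. Two findings form our point of departure:
\begin{itemize}
\item Every lattice admits counterexamples, as was shown by Alaifari and Wellershoff \cite{AW}. Grohs and Liehr \cite{GL1,GL2} extended this to arbitrary windows by conjugating the coefficients in a series of equispaced shifts of the window.
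\item Alaifari, Bartolucci, Steinerberger and Wellershoff \cite[Section~3.1]{ABSW} observed that the Bargmann transforms $\cB f$ and $\cB g$ of a counterexample may be multiplied by a common entire function $m$. By means of the pairs
\begin{equation}\label{eq:known}
 \cB f=m\cdot(1+i\delta e^{\pi z/a}),\qquad \cB g=m\cdot(1-i\delta e^{\pi z/a}),
\end{equation}
they proved that the signals occurring in counterexamples are dense in $L^2(\R)$, and that they may enjoy good local stability.
\end{itemize}
Both findings rest on one mechanism. Let $\Gamma$ be the lattice of all $\mu\in\C$ for which $e^{\mu z}$ is real on $\Lambda$. Then the series
\[
 U(z)=\sum_{\mu\in\Gamma}c_\mu e^{\mu z}\qquad\text{and}\qquad U^\#(z)=\sum_{\mu\in\Gamma}\overline{c_\mu}\,e^{\mu z}
\]
take conjugate values on $\Lambda$. We call $(f,g)$ \emph{elementary} if $\cB f=mU$ and $\cB g=mU^\#$, where $m$ is meromorphic and the $c_\mu$ have the Gaussian decay specified in Definition~\ref{def:elementary}. To understand what lattice samples fail to see, one needs to know whether there is any other mechanism.

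\begin{question}\label{q}
On a sufficiently dense lattice, is every counterexample elementary?
\end{question}

The closest earlier results that we know of are due to Wellershoff. In \cite{W1}, he characterized the second order entire functions whose magnitudes agree on a full family of equidistant parallel lines. That result relies on reflection in the lines, which is not available for discrete data. In \cite{W2}, he showed that signals whose Bargmann transform is of exponential type are determined on sufficiently fine lattices, and asked for the exact structure of the set of recoverable signals.

Our contributions are the following:
\begin{enumerate}
\item \emph{Above density four, counterexamples with a periodic quotient are elementary.} This holds whenever $\Lambda$ contains $T\Z\times\Omega\Z$ and $\cB g/\cB f$ has period $T$ (Theorem~\ref{thm:main}). It answers Question~\ref{q} for all $T$-periodic signals on such lattices, and for the finite Gabor transform with Gaussian window.
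\item \emph{The density four is sharp.} On certain lattices, there are no elementary counterexamples among the signals of length $N$. Above density four, these lattices therefore do phase retrieval, which gives explicit injective systems of $4N+1$ samples. At any fixed distance below density four, and for large $N$, they carry periodic counterexamples which are not elementary (Theorem~\ref{thm:finite}).
\item \emph{Without periodicity, the answer to Question~\ref{q} is negative.} On every lattice, however dense, there are counterexamples in $L^2(\R)$ which are arbitrarily close to the Gaussian and are not elementary (Theorem~\ref{thm:wild}).
\end{enumerate}

The proof of the main result extends $\cB g/\cB f$ from a curve to a complex surface. This strategy, and the constant four, were suggested by the theorems of Lazarsfeld \cite{Laz}, Serrano \cite{Ser} and Reider \cite{Rei} on linear systems on algebraic surfaces (see Section~\ref{ssec:discussion}). We do not use those theorems. Instead, we compare the zeros and the growth of interpolation determinants, a device familiar from transcendence theory \cite{Lau}.

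\section{Preliminaries and main concepts}\label{sec:prelim}

We identify $(x,\omega)\in\R^2$ with $z=x-i\omega\in\C$. A \emph{lattice} $\Lambda\subset\C$ always has rank two, and its \emph{density} $D$ is the reciprocal of its covolume. More generally, a multiset has density $\delta$ if it has $(\delta+o(1))\pi r^2$ points in $\{|z|\le r\}$. For an entire function $F$, we put $F^*(z):=\overline{F(\bar z)}$.

For real quadratic forms on $\C$ or $\C^2$, we write $Q\simeq Q'$ if $Q-Q'$ is the real part of a holomorphic quadratic form. Thus, $(\re w)^2\simeq(\im w)^2\simeq|w|^2/2$ for every complex linear form $w$. We will use Jensen's formula in the following form.
\begin{quote}
\textbf{(J)} Let $H$ be entire with $\log|H(z)|\le Q(z)+o(|z|^2)$, where $Q\simeq\frac\pi2\delta|z|^2$. If $H$ vanishes on a multiset of density greater than $\delta$, then $H=0$.
\end{quote}

\subsection{The Bargmann transform}

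In order to include periodic and finite signals, we allow $f$ to be a tempered distribution. Its \emph{Bargmann transform} is the entire function
\[
 \cB f(z):=2^{1/4}e^{\pi z^2/2}\int_\R f(t)e^{-\pi(t-z)^2}\,dt .
\]
The map $\cB$ is injective, and
\begin{equation}\label{eq:bargmann}
 |\cG f(z)|=|\cB f(z)|e^{-\pi|z|^2/2}\le C(1+|z|)^r
\end{equation}
for some $C,r>0$. Moreover, $\cB$ is unitary from $L^2(\R)$ onto the Fock space of entire functions in $L^2(\C,e^{-\pi|z|^2})$. It maps the Gaussian $\varphi(t)=2^{1/4}e^{-\pi t^2}$ to $1$. See \cite[Sections~3.4 and~11.2]{Gro}.

\subsection{Exponential series and elementary pairs}

We have $\Gamma=\{\mu\in\C:\im(\mu\lambda)\in\pi\Z\text{ for all }\lambda\in\Lambda\}$. For $\tau>0$, let $\cE_\tau$ be the space of series
\[
 U(z)=\sum_{\mu\in\Gamma}c_\mu e^{\mu z}\qquad\text{with}\qquad |c_\mu|\le Ce^{-|\mu|^2/(2\pi\tau)}\text{ for some }C>0 .
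\]

\begin{definition}\label{def:elementary}
A pair $(f,g)$ is \emph{elementary} on $\Lambda$ if there are $\tau<D/2$, a non-zero $U\in\cE_\tau$ and a meromorphic function $m$ such that $\cB f=mU$ and $\cB g=mU^\#$.
\end{definition}

The multiplier $m$ can have poles only at common zeros of $U$ and $U^\#$. To explain the bound $\tau<D/2$, we pass to two variables. For $(u,v)\in\C^2$, we write from now on
\[
 x:=\re u,\qquad y:=\im v,\qquad S_\lambda(u,v):=(u+2i\im\lambda,\ v+2\re\lambda),\quad\lambda\in\Lambda .
\]
For a function $H$ on $\C^2$, let $H^\#(u,v):=\overline{H(\bar u,-\bar v)}$. To $U\in\cE_\tau$, we associate
\[
 \widetilde U(u,v):=\sum_{\mu\in\Gamma}c_\mu e^{u\re\mu+iv\im\mu}.
\]
Then $\widetilde U(z,z)=U(z)$ and $\widetilde U^\#(z,z)=U^\#(z)$.

\begin{lemma}\label{lem:series}
\textup{(a)} The functions $\widetilde U$ with $U\in\cE_\tau$ are exactly the entire functions $H$ on $\C^2$ which are invariant under all $S_\lambda$ and satisfy $|H(u,v)|\le Ce^{\pi\tau(x^2+y^2)/2}$ for some $C>0$.

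\textup{(b)} If $\tau<D$, such a function vanishes identically as soon as $H(z,z)=0$ for all $z$.
\end{lemma}

\begin{proof}
(a) The quotient of $\C^2$ by the translations $S_\lambda$ is isomorphic to $(\C\setminus\{0\})^2$. Its monomials are the functions $e^{u\re\mu+iv\im\mu}$, $\mu\in\Gamma$, of modulus $e^{x\re\mu-y\im\mu}$. The bound on $\widetilde U$ follows by completing the square. Conversely, an invariant $H$ has a Laurent expansion. Cauchy's estimate on the torus $(x,y)=(\re\mu,-\im\mu)/(\pi\tau)$ gives the required bound on $c_\mu$.

(b) Fix $z$. The function $w\mapsto H(z+w,z-w)$ is bounded by $Ce^{\pi\tau|z+\bar w|^2/2}$. It vanishes on $\bar\Lambda$ because $S_\lambda(z+\bar\lambda,z-\bar\lambda)=(z+\lambda,z+\lambda)$. Now apply (J).
\end{proof}

Hence, $U$ determines its coefficients when $\tau<D$. When $\tau<D/2$, part (b) also applies to products of two series, so that the quotient $U^\#/U$ determines its extension $\widetilde U^\#/\widetilde U$.

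\begin{example}\label{ex}
Let $\Lambda=a\Z+ib\Z$, so that $\Gamma=\frac\pi b\Z+\frac{i\pi}a\Z$, and let $D>2$. For a bounded sequence $(\eta_\mu)$, the function
\[
 U(z)=\sum_{\mu\in\Gamma}\eta_\mu e^{-|\mu|^2/(2\pi)}e^{\mu z}\in\cE_1
\]
is the Bargmann transform of a series of time-frequency shifts of $\varphi$. Thus, $(\cB^{-1}U,\cB^{-1}U^\#)$ is elementary. Sequences supported on a line give the constructions of \cite{AW,GL1}. If instead $T\in2a\Z\cap b^{-1}\Z$ and $\eta_{\mu+\pi T}=\eta_\mu$, then $U(z+T)=e^{\pi Tz+\pi T^2/2}U(z)$, and both signals are $T$-periodic.
\end{example}

\subsection{Theta functions}\label{ssec:theta}

Fix $T,\Omega>0$, and put $\Lambda_0:=T\Z+i\Omega\Z$ and $\kappa:=\pi/(4T\Omega)$. For an integer $k\ge0$ and $\gamma\in\C$, let $\Theta_k[\gamma]$ be the space of entire functions with
\[
 \theta(u+2i\Omega)=\theta(u),\qquad \theta(u+2T)=e^{\pi(ku+kT+\gamma)/\Omega}\theta(u).
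\]
We call $k$ the \emph{degree}. Under multiplication, both $k$ and $\gamma$ add. The following facts are classical \cite[Chapter~I]{Mum}.
\begin{itemize}
\item Changing $\gamma$ by an element of $2\Lambda_0$ multiplies $\Theta_k[\gamma]$ by $e^{\pi ju/\Omega}$ for some $j\in\Z$. We have $\Theta_0[0]=\C$, and $\Theta_0[\gamma]=\{0\}$ for $\gamma\notin2\Lambda_0$.
\item A non-zero $\theta\in\Theta_k[\gamma]$ has $k$ zeros modulo $2\Lambda_0$. Their sum is congruent to $k(T+i\Omega)-\gamma$.
\item For $k\ge1$, the space $\Theta_k[\gamma]$ has dimension $k$ and consists of the functions $\theta(\,\cdot+\gamma/k)$ with $\theta\in\Theta_k[0]$.
\end{itemize}
We fix a basis of each $\Theta_k[0]$, and use its translate by $\gamma/k$ as the \emph{standard basis} of $\Theta_k[\gamma]$. For $k\ge1$ and $\theta\in\Theta_k[\gamma]$, the function
\begin{equation}\label{eq:normalized}
 \langle\theta\rangle(u):=|\theta(u)|\exp\bigl(-\kappa k\,(\re u+\re\gamma/k)^2\bigr)
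\end{equation}
is $2\Lambda_0$-periodic. Its maximum is comparable to the Euclidean norm of the coordinate vector of $\theta$, with constants independent of $\gamma$. We use the same notation for pairs of theta functions.

\section{Counterexamples with a periodic quotient are elementary}\label{sec:main}

In this section, $\Lambda$ contains $\Lambda_0$ with index $n=DT\Omega$, so that $\kappa n=\pi D/4$. In Sections~\ref{ssec:interpolation}--\ref{ssec:growth}, we fix $0<\alpha<D/4$ and non-zero $T$-periodic entire functions $F$, $G$ such that
\begin{equation}\label{eq:FG}
 |F(z)|+|G(z)|\le Ce^{\pi\alpha(\im z)^2}\ \text{ on }\C,\qquad |F|=|G|\ \text{ on }\Lambda .
\end{equation}

\subsection{An interpolation problem}\label{ssec:interpolation}

We look for the pair $(\widetilde U,\widetilde U^\#)$ among the solutions of a linear problem. Call an entire map $s:\C^2\to\C^2$ \emph{admissible} if each of its translates $(s_1,s_2)=s\circ S_\lambda$ satisfies
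\begin{equation}\label{eq:admissible}
 G(z)s_1(z,z)=F(z)s_2(z,z),\qquad F^*(z)s_1(z,-z)=G^*(z)s_2(z,-z),\qquad z\in\C .
\end{equation}
The admissible maps form a module over the entire functions. This module is invariant under the $S_\lambda$. It is also invariant under $(s_1,s_2)\mapsto(s_2^\#,s_1^\#)$, which interchanges the two equations in \eqref{eq:admissible}.

We will construct an admissible map one slice $v=\mathrm{const}$ at a time. Call a pair $(s_1,s_2)$ of entire functions of $u$ a \emph{solution at $v$} if, for all $\lambda\in\Lambda$,
\begin{align}
 G(2\re\lambda+v)\,s_1(2\bar\lambda+v)-F(2\re\lambda+v)\,s_2(2\bar\lambda+v)&=0,\label{eq:I}\\
 F^*(2\re\lambda-v)\,s_1(2\lambda-v)-G^*(2\re\lambda-v)\,s_2(2\lambda-v)&=0.\label{eq:II}
\end{align}
Here, \eqref{eq:I} is the first equation of \eqref{eq:admissible} for $s\circ S_{-\lambda}$, and \eqref{eq:II} is the second one for $s\circ S_\lambda$. So $s$ is admissible if and only if $s(\cdot,v)$ is a solution at $v$ for every $v$.

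For pairs in $\Theta_k[\gamma]^2$, these equations depend only on the class of $\lambda$ modulo $\Lambda_0$, up to non-zero factors. Fixing representatives, we obtain $2n$ equations, attached to the $2n$ \emph{nodes} $2\bar\lambda+v$ and $2\lambda-v$. Note that the sum of the nodes is real. If $\gamma$ is an entire function of $v$, let $L_{k,\gamma}(v)$ be the matrix of the equations in the standard basis of $\Theta_k[\gamma(v)]^2$. Its entries are entire functions of $v$.

Let $Z$ be the multiset formed by the $n^2$ cosets $\lambda'-\bar\lambda+\Lambda_0$ with $\lambda,\lambda'\in\Lambda/\Lambda_0$. It records the values of $v$ at which two nodes collide modulo $2\Lambda_0$, and its density is $n^2/(T\Omega)=nD$.

\begin{lemma}\label{lem:minors}
Let $k\ge n$, let $\gamma$ be entire, and let $\Delta$ be a $2n\times2n$ minor of $L_{k,\gamma}$.
\begin{enumerate}
\item[\textup{(a)}] $\Delta$ vanishes on $Z$, counted with multiplicity.
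\item[\textup{(b)}] With $p:=\re\gamma(v)$, we have
\[
 \log|\Delta(v)|\le2n\Bigl(\pi\alpha y^2+\kappa k(\re v)^2+\frac{\kappa p^2}k\Bigr)+C(1+|p|).
\]
\item[\textup{(c)}] For all $v,\gamma'\in\C$, there is a non-zero solution at $v$ in $\Theta_n[\gamma']^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v\in\lambda'-\bar\lambda+\Lambda_0$. After changing the representative $\lambda'$, we have $v=\lambda'-\bar\lambda$. Equation \eqref{eq:I} for $\lambda$ and equation \eqref{eq:II} for $\lambda'$ then have the same node $\lambda'+\bar\lambda$. With $\nu:=\lambda+\lambda'\in\Lambda$, their coefficient vectors are
\[
 \bigl(G(\nu),-F(\nu)\bigr)\qquad\text{and}\qquad\bigl(\overline{F(\nu)},-\overline{G(\nu)}\bigr).
\]
These are linearly dependent because $|F(\nu)|=|G(\nu)|$. For given $v$, each of the classes $\lambda,\lambda'$ determines the other. So a point of multiplicity $j$ in $Z$ yields $j$ disjoint pairs of dependent rows. The rank at this point is at most $2n-j$, and hence $\Delta$ vanishes there to order at least $j$.

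(b) By \eqref{eq:normalized} and \eqref{eq:FG}, the entries of the two rows belonging to $\lambda$ are bounded by
\[
 C\exp\bigl(\pi\alpha y^2+\kappa k(2\re\lambda+p/k\pm\re v)^2\bigr),
\]
with one sign for each row. Multiplying these $2n$ bounds gives the claim.

(c) Take $k=n$ and the constant function $\gamma=\gamma'$. The quadratic form in (b) is
\[
 2n\bigl(\pi\alpha y^2+\tfrac{\pi D}4(\re v)^2\bigr)\simeq\tfrac\pi2\,n\bigl(2\alpha+\tfrac D2\bigr)|v|^2 .
\]
Since $D>4\alpha$, we have $n(2\alpha+D/2)<nD$. By (a) and (J), $\det L_{n,\gamma'}$ vanishes identically.
\end{proof}

\subsection{The solution of least degree}\label{ssec:least}

We call $v$ \emph{regular} if $v\notin Z$ and none of the $2n$ coefficient vectors in \eqref{eq:I} and \eqref{eq:II} is zero. All $v$ outside a discrete set are regular. (Discrete sets are understood to be closed.)

\begin{lemma}\label{lem:least}
Let $v$ be regular. Let $s\in\Theta_d[\gamma]^2$ be a non-zero solution at $v$ whose degree $d$ is the least possible, over all choices of $\gamma$. Then:
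\begin{enumerate}
\item[\textup{(a)}] $d<n$.
\item[\textup{(b)}] $\gamma$ is unique modulo $2\Lambda_0$, and the solutions in $\Theta_d[\gamma]^2$ are the constant multiples of $s$.
\item[\textup{(c)}] The solutions in $\Theta_{2n-d}[i\Omega-\gamma]^2$ are exactly the products $hs$ with $h\in\Theta_{2n-2d}[i\Omega-2\gamma]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s'\in\Theta_k[\gamma']^2$ be a solution at $v$. Assume that $k+d<2n$, or that $k+d=2n$ and $\im(\gamma+\gamma')\notin2\Omega\Z$. We claim that
\begin{equation}\label{eq:multiple}
 s'=hs\quad\text{for some }h\in\Theta_{k-d}[\gamma'-\gamma].
\end{equation}
The function $s_1s_2'-s_2s_1'\in\Theta_{k+d}[\gamma+\gamma']$ vanishes at the $2n$ nodes, which are distinct modulo $2\Lambda_0$. In the first case, these are too many zeros. In the second case, they have the wrong sum, since their sum is real. So the function is zero, and $s'=hs$ with $h$ meromorphic.

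Suppose that $h$ has a pole at $u_0$. Then $s(u_0)=0$. Let $\vartheta$ be a theta function of degree one with zero set $u_0+2\Lambda_0$. The pair $s/\vartheta$ is entire, has degree $d-1$, and satisfies the equations at all nodes outside $u_0+2\Lambda_0$. Near $u_0$, it is the product of $s'$ and the holomorphic function $1/(h\vartheta)$. So it also satisfies the equation at $u_0$, if there is one. This contradicts the minimality of $d$ and proves \eqref{eq:multiple}.

By Lemma~\ref{lem:minors}(c), $d\le n$. If $d=n$, choose $\gamma'\notin\gamma+2\Lambda_0$ with $\im(\gamma+\gamma')\notin2\Omega\Z$. Then \eqref{eq:multiple} excludes non-zero solutions in $\Theta_n[\gamma']^2$, contrary to Lemma~\ref{lem:minors}(c). This proves (a). Parts (b) and (c) are the cases $k=d$ and $k=2n-d$ of \eqref{eq:multiple}.
\end{proof}

Next, we let the solution of least degree vary with $v$.

\begin{lemma}\label{lem:family}
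There are an integer $0\le d<n$, an entire function $\gamma$ and an admissible map $s$ with the following properties. For every $v$, the pair $s(\cdot,v)$ lies in $\Theta_d[\gamma(v)]^2$. Its coordinate vector $a(v)$ is entire in $v$ and never zero. Every $v$ outside a discrete set is regular and has $s(\cdot,v)$ as a solution of least degree. Moreover, $\gamma(v+2T)-\gamma(v)$ is a constant in $2\Lambda_0$, and $\gamma=0$ if $d=0$.
\end{lemma}

\begin{proof}
Let $E:=\C/2\Lambda_0$. For $0\le k<n$, let $Y_k\subset\C\times E$ be the set of all $(v,\gamma)$ for which $\Theta_k[\gamma]^2$ contains a non-zero solution at $v$. This set is analytic, since it is defined by the vanishing of minors (together with $\gamma=0$ if $k=0$). As $E$ is compact, the proper mapping theorem shows that the projection of $Y_k$ to $\C$ is either discrete or all of $\C$. By Lemma~\ref{lem:least}(a), the latter occurs for some $k<n$. Let $d$ be the least such $k$.

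Outside a discrete set, $v$ is regular and $d$ is the least degree at $v$. By Lemma~\ref{lem:least}(b), exactly one point of $Y_d$ lies above such a $v$. Hence, $Y_d$ contains an irreducible curve whose normalization maps properly and with degree one onto $\C$. This curve is the graph of a holomorphic map $\C\to E$, which we lift to an entire function $\gamma$. If $d=0$, we take $\gamma=0$. On theta functions, the equations at $v$ and at $v+2T$ are equivalent. Uniqueness and continuity therefore show that $\gamma(v+2T)-\gamma(v)$ is a constant in $2\Lambda_0$.

The entire matrix $L_{d,\gamma}(v)$ has a one-dimensional kernel outside a discrete set. Cramer's rule gives an entire vector in this kernel which is not identically zero. Dividing out the common zeros of its components, we obtain $a$. The corresponding map $s$ is a solution at every $v$ by continuity.
\end{proof}

\subsection{On the growth of the solution}\label{ssec:growth}

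So far, we have no control over $s$ as a function of $v$. We obtain it from a second application of Lemma~\ref{lem:minors}, this time to minors which do not all vanish identically.

\begin{proposition}\label{prop:growth}
There is a non-zero admissible map $s$ such that
\[
 \log|s(u,v)|\le\pi\alpha(x^2+y^2)+C(1+|u|+|v|),\qquad (u,v)\in\C^2 .
\]
\end{proposition}

\begin{proof}
Take $d,\gamma,s,a$ from Lemma~\ref{lem:family}, and put
\[
 k:=2n-d,\qquad l:=2n-2d>0,\qquad p:=\re\gamma(v),\qquad L:=L_{k,\,i\Omega-\gamma}.
\]
If $d=0$, then $p=0$. In this case, we read $p^2/d$ as $0$ and $\langle s\rangle$ as $|a|$.

\emph{Step 1: The minors of $L$ control $a$.} Let $B(v)$ be the $2k\times l$ matrix of the map
\[
 \Theta_l[i\Omega-2\gamma(v)]\to\Theta_k[i\Omega-\gamma(v)]^2,\qquad h\mapsto h\,s(\cdot,v),
\]
in the standard bases. It is entire, and it is injective for every $v$. By \eqref{eq:normalized},
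\[
 \langle hs\rangle=\langle h\rangle\langle s\rangle\exp\Bigl(\kappa p^2\Bigl(\frac4l+\frac1d-\frac1k\Bigr)\Bigr).
\]
If $h$ and $s$ have unit coordinate vectors, then $\max\langle h\rangle\langle s\rangle$ is bounded below by a positive constant. Indeed, this maximum is a positive continuous function of two unit vectors and of two translation parameters in the compact torus $E$. Consequently,
\begin{equation}\label{eq:singular}
 \text{every singular value of }B(v)\text{ is at least }c\,|a(v)|\exp\Bigl(\kappa p^2\Bigl(\frac4l+\frac1d-\frac1k\Bigr)\Bigr).
\end{equation}

By Lemma~\ref{lem:least}(c), outside a discrete set, the kernel of $L(v)$ is the range of $B(v)$. In particular, $L(v)$ has rank $2k-l=2n$ there. By the duality of Pl\"ucker coordinates, the maximal minors of $L(v)$ are, up to sign, the complementary maximal minors of $B(v)$ multiplied by a common factor $\rho(v)$. The minors of $B$ never vanish simultaneously. Hence, $\rho$ is a non-zero entire function, and its order at any point is the least order of the maximal minors of $L$.

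By Lemma~\ref{lem:minors}(a), $\rho$ vanishes on $Z$. Moreover, its zeros are $2T$-periodic, with multiplicities. Indeed, $\gamma(v+2T)-\gamma(v)\in2\Lambda_0$, so $L(v+2T)$ arises from $L(v)$ by multiplication on both sides with invertible entire matrices.

We now combine \eqref{eq:singular} with Lemma~\ref{lem:minors}(b). Since $l+2n=2k$, we have $4+l/d-(l+2n)/k=2n/d$ for $d\geq 1$. Therefore,
\begin{equation}\label{eq:key}
 \log|\rho(v)|+l\log|a(v)|+\frac{2n\kappa}d\,p^2\le2n\pi\alpha y^2+2n\kappa k(\re v)^2+C(1+|p|).
\end{equation}

\emph{Step 2: The function $\gamma$ is affine.} The functions $\log|\rho|$ and $\log|a|$ are subharmonic, so their means over the circles $|v|=r\ge1$ are bounded below. By \eqref{eq:key}, the mean of $p^2$ is $O(r^2)$. Parseval's identity then shows that $\gamma(v)=d\beta v+\gamma(0)$ for some $\beta\in\C$. If $d=0$, we put $\beta:=0$.

Inequality \eqref{eq:key} also shows that the mean of $\log|\rho|$ is $O(r^2)$. Thus, $\rho$ has $O(r^2)$ zeros in $\{|v|\le r\}$. Let $(v_j)$ list the zeros modulo $2T$, with multiplicity. By periodicity, only $O(r)$ of them satisfy $|\im v_j|\le r$.

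\emph{Step 3: Normalizing $a$.} Put $\zeta_j(v):=\mp i\pi(v-v_j)/T$, with the upper sign if $\im v_j\ge0$ and the lower sign otherwise. Then $\re\zeta_j=\pm\pi(y-\im v_j)/T$. The product $\rho_0:=\prod_j(1-e^{\zeta_j})$ converges and has the same zeros as $\rho$. So $\rho=e^{\chi}\rho_0$ with $\chi$ entire. Replacing $a$ and $s$ by $e^{\chi/l}a$ and $e^{\chi/l}s$, we may assume that \eqref{eq:key} holds with $\rho=\rho_0$.

The mean of $\log|1-e^{\zeta_j}|$ over the unit disc centered at $v$ is at least
\[
 \max\{\re\zeta_j(v),0\}-C\min\{1,e^{\re\zeta_j(v)}\}.
\]
By Step 2, the subtracted terms add up to $O(1+|y|)$. Of the other terms, we keep only those which come from $Z$. Each of the $n^2$ cosets in $Z$ lies on horizontal lines with spacing $\Omega$, and has two points modulo $2T$ on each line. It therefore contributes $\pi y^2/(T\Omega)+O(1+|y|)$. Hence, the mean of $\log|\rho|$ over the disc is at least $\pi nDy^2-C(1+|y|)$.

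Put $t:=2\kappa d/\pi$, so that $2\kappa k=\pi(D-t)$ and $l=2n(1-2t/D)$. Averaging \eqref{eq:key} over the disc, and using that $\log|a|$ is subharmonic, we find
\[
 l\log|a(v)|\le\pi n\bigl((2\alpha-D)y^2+(D-t)(\re v)^2-t(\re\beta v)^2\bigr)+C(1+|v|).
\]
In other words, $\log|a(v)|\le Q(v)+C(1+|v|)$, where
\[
 Q\simeq\frac\pi4\sigma|v|^2,\qquad\sigma:=\frac{2\alpha-t-t|\beta|^2}{1-2t/D}.
\]
The circular means of $\log|a|$ are bounded below, so $\sigma\ge0$. In particular, $t\le2\alpha$.

\emph{Step 4: The bound on $s$.} By \eqref{eq:normalized} and Step 3,
\[
 \log|s(u,v)|\le Q_1(u,v)+C(1+|u|+|v|),\qquad Q_1\simeq\frac\pi4\bigl(t|u+\beta v|^2+\sigma|v|^2\bigr).
\]
We claim that
\begin{equation}\label{eq:levi}
 t|u+\beta v|^2+\sigma|v|^2\le2\alpha(|u|^2+|v|^2).
\end{equation}
If $t=2\alpha$, then $\beta=\sigma=0$ and this is clear. If $t<2\alpha$, then $D>4\alpha$ gives $1-2t/D\ge(2\alpha-t)/(2\alpha)$. This and the Cauchy--Schwarz inequality yield
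\[
 \sigma\le2\alpha-\frac{2\alpha t|\beta|^2}{2\alpha-t},\qquad t|u+\beta v|^2\le2\alpha|u|^2+\frac{2\alpha t|\beta|^2}{2\alpha-t}|v|^2,
\]
which proves \eqref{eq:levi}. Finally, $\frac{\pi\alpha}2(|u|^2+|v|^2)\simeq\pi\alpha(x^2+y^2)$. So $e^qs$ has the required growth for a suitable holomorphic quadratic form $q$.
\end{proof}

\subsection{Answering Question~\ref{q} for periodic quotients}

\begin{theorem}[Main result]\label{thm:main}
Let $T,\Omega>0$, let $\Lambda\supset T\Z+i\Omega\Z$ be a lattice of density $D>4$, and let $2<\tau<D/2$. Let $f,g$ be non-zero tempered distributions such that $\cB g/\cB f$ is $T$-periodic, as is the case when $f$ and $g$ are $T$-periodic. Then the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $|\cG f|=|\cG g|$ on $\Lambda$.
\item[\textup{(ii)}] There are a non-zero $U\in\cE_\tau$ and a meromorphic function $m$ such that
\[
 \cB f=mU,\qquad\cB g=mU^\#,
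\]
and $|\cG f|=|\cG g|$ at those lattice points, if any, which are poles of $m$.
\end{enumerate}
In this case, the meromorphic function $\widetilde U^\#/\widetilde U$ on $\C^2$ is uniquely determined by $(f,g)$.
\end{theorem}

\begin{proof}
Since $U^\#=\overline U$ on $\Lambda$, (ii) implies (i). Uniqueness follows from Lemma~\ref{lem:series}(b). Assume (i), and fix $1<\alpha<\tau/2$, so that $\alpha<D/4$.

We first reduce to \eqref{eq:FG}. Let $F_0:=e^{-\pi z^2/2}\cB f$ and $G_0:=e^{-\pi z^2/2}\cB g$; these functions are $T$-periodic whenever $f$ and $g$ are. Let $\phi:=G_0/F_0$. For $0<\epsilon<\pi(\alpha-1)$ and $\xi\in\R$, put
\[
 F(z):=\sum_{j\in\Z}e^{i\xi(z+jT)-\epsilon(z+jT)^2}F_0(z+jT),
\]
and define $G$ from $G_0$ in the same way. Both functions are entire and $T$-periodic, and $G=\phi F$. By \eqref{eq:bargmann}, they satisfy the growth bound in \eqref{eq:FG}. If $F_0(z)\ne0$, then $e^{-i\xi z}F(z)$ is a non-zero Fourier series in $\xi$. So we may choose $\xi$ with $F\neq0$.

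Let $\lambda\in\Lambda$. If $|\phi(\lambda)|=1$, then $|F(\lambda)|=|G(\lambda)|$. Otherwise, (i) and the periodicity of $\phi$ force $F_0$ and $G_0$ to vanish on $\lambda+T\Z$, so that $F(\lambda)=G(\lambda)=0$. Thus, \eqref{eq:FG} holds.

Let $s$ be given by Proposition~\ref{prop:growth}. We make it invariant by the same kind of averaging. For $0<\epsilon'<\pi(\tau/2-\alpha)$ and $\xi_1,\xi_2\in\R$, put
\[
 (H_1,H_2):=\sum_{\lambda\in\Lambda}\bigl(e^{\xi_1u+i\xi_2v+\epsilon'(u^2-v^2)}s\bigr)\circ S_\lambda .
\]
The translations $S_\lambda$ do not change $x$ and $y$, while $\re(u^2-v^2)=x^2+y^2-(\im u)^2-(\re v)^2$. Hence, the series converges locally uniformly. Its sum is admissible, invariant under all $S_\lambda$, and bounded by $Ce^{\pi\tau(x^2+y^2)/2}$. As before, it is non-zero for suitable $\xi_1,\xi_2$.

At least one of the functions $H_1+H_2^\#$ and $i(H_1-H_2^\#)$ is non-zero; call it $H$. The pair $(H,H^\#)$ is a linear combination of $(H_1,H_2)$ and $(H_2^\#,H_1^\#)$, and is therefore admissible. By Lemma~\ref{lem:series}, $H=\widetilde U$ for some $U\in\cE_\tau$ which does not vanish identically. The first equation in \eqref{eq:admissible} reads $GU=FU^\#$. Hence, $\phi=U^\#/U$, and (ii) holds with $m:=\cB f/U$.
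\end{proof}

\subsection{Discussion of Theorem~\ref{thm:main}}\label{ssec:discussion}

\begin{enumerate}
\item The theorem applies to the finite Gabor transform. Let $T\Omega=N$ be an integer. Extend $c\in\C^N$ periodically, and put
\begin{equation}\label{eq:finite}
 f_c:=\sum_{j\in\Z}c_j\delta_{j/\Omega},\qquad\text{so that}\qquad
 \cG f_c\Bigl(\frac k\Omega,\frac lT\Bigr)=2^{1/4}\sum_{j\in\Z}c_je^{-\pi(j-k)^2/\Omega^2}e^{-2\pi ijl/N}.
\end{equation}
This is the finite Gabor transform of $c$ with a periodized Gaussian window (cf.~\cite{ABHLS}). The distribution $f_c$ is $T$-periodic. A subgroup of $(\Z/N\Z)^2$ with $M$ elements corresponds to a lattice $\Lambda\supset\Lambda_0$ of density $M/N$. Hence, Theorem~\ref{thm:main} describes all ambiguities on every subgroup with more than $4N$ elements.

\item The proof uses only that $\cB f$ and $\cB g$ are entire functions with the growth \eqref{eq:bargmann}, and this is invariant under rotation. The period may thus be any lattice vector which is orthogonal to another non-zero lattice vector. On square and hexagonal lattices, every lattice vector qualifies. For instance, on $a\Z^2$, the pairs \eqref{eq:known} have a quotient with period $2ia$.

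\item For finite signals, the lines in \eqref{eq:admissible} close up to a curve $\mathcal C$ on an abelian surface, with self-intersection $\mathcal C^2=2n$. A counterexample defines a map $\mathcal C\to\mathbb P^1$ of degree at most $2N$, at least when no sample vanishes. The condition $D>4$ then corresponds to the familiar hypothesis $\mathcal C^2>4\cdot\text{degree}$ of the vector bundle method of \cite{Laz,Rei}. For general periodic signals, the surface is not compact, and Proposition~\ref{prop:growth} takes the place of intersection theory.

\item We do not treat lattices which have no vector orthogonal to the period. The next two sections show that neither the density condition nor the periodicity can be removed.
\end{enumerate}

\section{The density four is sharp}\label{sec:sharp}

In this section, $N\ge2$ and $M\ge1$ are integers, $T\Omega=N$, and $T^2/\Omega^2$ is irrational. We consider the lattice
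\[
 \Lambda_M:=\Lambda_0+\Z\lambda_1,\qquad\lambda_1:=(T-i\Omega)/M,
\]
whose density is $D=M/N$.

\begin{lemma}\label{lem:none}
Let $\Lambda=\Lambda_M$, let $\tau<D/2$, and let $U\in\cE_\tau$ be non-zero. If $U^\#/U$ is $\Lambda_0$-periodic, then it is a unimodular constant.
\end{lemma}

\begin{proof}
Let $\Phi:=\widetilde U^\#/\widetilde U$ and $w\in\Lambda_0$. The function
\[
 \widetilde U^\#(u+w,v+w)\,\widetilde U(u,v)-\widetilde U(u+w,v+w)\,\widetilde U^\#(u,v)
\]
vanishes on the diagonal. It satisfies the conditions of Lemma~\ref{lem:series} with any parameter between $2\tau$ and $D$, and so it is zero. Thus, $(w,w)$ is a period of $\Phi$. Since $\Phi^\#=1/\Phi$ and $\bar\Lambda_0=\Lambda_0$, so is $(w,-w)$. It follows that $\Phi$ is a meromorphic, and hence rational, function on $E\times E$, where $E=\C/2\Lambda_0$.

For all but finitely many $v\in E$, the elliptic function $\Phi(\cdot,v)$ has the same number $d$ of poles. In the plane, these have density $d/(4N)$, and they are zeros of $\widetilde U(\cdot,v)$. The latter function is bounded by $Ce^{\pi\tau x^2/2}$. So (J) gives $d/(4N)\le\tau/2$, and therefore $d<M$.

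The sum $\Sigma(v)$ of the poles defines a rational, and hence holomorphic, map $E\to E$. Consequently, $\Sigma(v)=jv+\Sigma(0)$ for some $j\in\C$ with $j\Lambda_0\subset\Lambda_0$. This inclusion gives $T\im j\in\Omega\Z$ and $\Omega\im j\in T\Z$. As $T^2/\Omega^2$ is irrational, $j$ is real. The invariance of $\Phi$ under $S_{\lambda_1}$ yields
\[
 \Sigma(v+2T/M)\equiv\Sigma(v)-2id\Omega/M\pmod{2\Lambda_0}.
\]
Taking imaginary parts, we see that $M$ divides $d$. Hence, $d=0$, and $\Phi$ does not depend on $u$. The same argument, with $u$ and $v$ interchanged and with real parts in the last step, shows that $\Phi$ does not depend on $v$. The constant $\Phi$ is unimodular because $\Phi\Phi^\#=1$.
\end{proof}

We also need the following theorem of Heinosaari, Mazzarella and Wolf \cite{HMW}, in the form quoted in \cite[Remark~5.6]{CEHV}. Let $\nu_N$ be the number of ones in the binary expansion of $N-1$. If $M\le4N-2\nu_N-4$, then there are no $M$ linear functionals whose absolute values determine every $c\in\C^N$ up to global phase.

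\begin{theorem}\label{thm:finite}
Let $T\Omega=N$, let $T^2/\Omega^2$ be irrational, and let $f_c$ be as in \eqref{eq:finite}.
\begin{enumerate}
\item[\textup{(a)}] If $M>4N$, then every $c\in\C^N$ is determined, up to global phase, by the $M$ numbers
\[
 |\cG f_c(jT/M,\,j\Omega/M)|,\qquad j=0,\dots,M-1 .
\]
\item[\textup{(b)}] If $M\le4N-2\nu_N-4$, then there is a counterexample $(f_c,f_{c'})$ on $\Lambda_M$ which is not elementary.
\end{enumerate}
In particular, periodic counterexamples which are not elementary exist on lattices $\Lambda\supset\Lambda_0$ whose densities form a dense subset of $(0,4)$.
\end{theorem}

\begin{proof}
The function $e^{-\pi z^2/2}\cB f_c(z)=2^{1/4}\sum_jc_je^{-\pi(j/\Omega-z)^2}$ is $T$-periodic. Under $z\mapsto z+i\Omega$, it is multiplied by $e^{\pi\Omega^2-2\pi i\Omega z}$. Hence, $|\cG f_c|$ and all quotients $\cB f_{c'}/\cB f_c$ are $\Lambda_0$-periodic. So the $M$ numbers in (a) determine $|\cG f_c|$ on $\Lambda_M$. Moreover, Lemma~\ref{lem:none} shows that every elementary pair $(f_c,f_{c'})$ satisfies $c\sim c'$.

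(a) Suppose that $c$ and $c'$ give the same numbers. If one of them is zero, so is the other, by \eqref{eq:bargmann} and (J). Otherwise, the pair is elementary by Theorem~\ref{thm:main}, and so $c\sim c'$.

(b) The theorem of \cite{HMW} provides $c\not\sim c'$ which give the same numbers. As we have just seen, this pair is not elementary.

The last statement follows because $\nu_N=O(\log N)$.
\end{proof}

For comparison, $4N-4$ generic functionals do phase retrieval in $\C^N$ \cite{CEHV}, and explicit systems of that size are known \cite{BH}. The point of (a) is that $4N+1$ measurements suffice even though they are Gaussian Gabor samples on a lattice.

\section{Counterexamples which are not elementary exist on every lattice}\label{sec:wild}

Without periodicity, the poles of the extension to two variables may lie on infinitely many curves which accumulate. We now exploit this. The resulting pairs have no representation even in the larger range $\tau<D$.

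\begin{theorem}\label{thm:wild}
Let $\Lambda$ be any lattice, of density $D$, and let $\epsilon>0$. There is a counterexample $(f,g)$ on $\Lambda$, with $\|f-\varphi\|_2<\epsilon$ and $\|g-\varphi\|_2<\epsilon$, such that $\cB g/\cB f\neq U^\#/U$ for every $\tau<D$ and every non-zero $U\in\cE_\tau$.
\end{theorem}

\begin{proof}
Rotations act unitarily on the Fock space. So we may assume that $\Lambda=a\Z+(a'+ib)\Z$ with $a,b>0$ and $a'\in\R$. The functions
\[
 X(z):=e^{\pi z/b},\qquad Y(z):=e^{\pi(i-a'/b)z/a}
\]
are real on $\Lambda$. Choose distinct numbers $\xi_1,\xi_2,\ldots\in(0,1)$ outside the countable set $\re\Lambda$. Put $z_{jk}:=\xi_j+2ibk$ for $k\in\Z$. For fixed $j$, these points are the zeros of $X-X(\xi_j)$, and the numbers $|Y(z_{jk})|$ are pairwise distinct.

Let $\delta>0$ be small, and choose positive integers $K_j$ with $\sum_j\sum_{k>K_j}(2bk)^{-2}\le\delta$. Define
\[
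 \psi_j:=\frac{\prod_{|k|\le K_j}\bigl(Y-Y(z_{jk})\bigr)\bigl(Y-\overline{Y(z_{jk})}\bigr)}{X-X(\xi_j)},\qquad
 P_j(z):=\prod_{k>K_j}\Bigl(1+\frac{(z-\xi_j)^2}{(2bk)^2}\Bigr).
\]
The function $\psi_j$ is finite and real on $\Lambda$. Its poles are simple, and they are exactly the zeros $z_{jk}$, $|k|>K_j$, of $P_j$. The function $P_j$ is a hyperbolic sine divided by a polynomial, so $P_j\psi_j$ is entire and of exponential type. We can thus choose $\epsilon_j>0$ with $\epsilon_j|P_j\psi_j|\le2^{-j}\delta e^{\delta|z|^2}$. The entire functions
\[
 P:=\prod_jP_j,\qquad A:=\sum_j\epsilon_jP\psi_j
\]
satisfy $|P-1|\le e^{\delta(|z|+1)^2}-1$ and $|A|\le\delta e^{2\delta(|z|+1)^2}$. For small $\delta$, the signals
\[
 f:=\cB^{-1}(P+iA),\qquad g:=\cB^{-1}(P-iA)
\]
therefore lie in $L^2(\R)$, within distance $\epsilon$ of $\varphi$. Since $A/P$ is real on $\Lambda$, we have $|\cG f|=|\cG g|$ there. At the points $z_{jk}$ with $|k|>K_j$, we have $P=0\ne A$, and so $\cB g=-\cB f\neq0$.

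Suppose that $U^\#\cB f=U\cB g$ for some non-zero $U\in\cE_\tau$ with $\tau<D$. Then $H:=\widetilde U+\widetilde U^\#$ vanishes at $(z_{jk},z_{jk})$ for $|k|>K_j$. Applying the translations $S_\lambda$ with $\im\lambda=-bk$, we find that $H(\xi_j,\cdot)$ vanishes at $\xi_j+2\bar\lambda$ whenever $|\im\lambda|>bK_j$. Since $H^\#=H$, it also vanishes at $-\xi_j-2\lambda$ for these $\lambda$.

These two sets are disjoint because $\xi_j\notin\re\Lambda$, and each has density $D/4$. On the other hand, $|H(\xi_j,v)|\le Ce^{\pi\tau y^2/2}$ and $\tau/2<D/2$. By (J), $H(\xi_j,\cdot)=0$ for every $j$. The $\xi_j$ have an accumulation point, so $H=0$. Hence, $U^\#=-U$, which gives $\cB g=-\cB f$ and $P=0$, a contradiction.

Finally, $f\not\sim g$, because every unimodular constant equals $U^\#/U$ for a constant $U$.
\end{proof}

\end{document}
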